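# The recovery threshold of map-seeking circuits in random clutter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how faint a match can be and still be found by a map-seeking circuit. The circuit has a fixed number $L\ge2$ of layers, $n$ transformations in each, a common step size and cutoff in a wide explicit range, and nearly equal initial gains. Its correspondence array consists of independent, identically distributed entries in $[0,1]$ with variance $\sigma^2>0$, one of which is raised by $\beta\sigma n^{(L-1)/2}$. We prove that the circuit selects this entry with probability

$$\Phi\Big(\beta-\sqrt{\tfrac{2}{L-1}\log\log n}\Big)^L+o(1),$$

uniformly in $\beta\ge0$, where $\Phi$ is the standard normal distribution function. Selecting the best transformations at the first iteration would require $\beta$ to be about $\sqrt{2\log n}$. Near the threshold we also determine the surviving gains and the number of iterations.

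**Key words:** map-seeking circuits, dynamical systems, random arrays, sharp threshold, chaining.

## 1 Introduction

The map-seeking circuit (MSC) of Arathorn [1, 2] searches for a composition of transformations that carries an input pattern to a stored pattern. It assigns a gain to every candidate transformation, applies the candidates together in weighted superpositions, and repeatedly lowers the gains of those that match poorly. A gain that reaches zero is never restored.

Gedeon and Arathorn [6] formulated the algorithm as a discrete dynamical system and studied its convergence to one transformation per layer or to zero. Harker, Vogel and Gedeon [8] analyzed variants based on constrained optimization. These works describe the possible limits, but not which limit is reached. The design rests on Arathorn's *ordering property of superpositions*: a correct transformation tends to match better than its rivals even while the other layers are undecided. In heavy clutter it can nevertheless be eliminated, a failure he calls collusion [2]. Kent et al. [11] measured the performance of the circuit numerically on a factorization problem. We know of no theorem that determines when the full iteration finds a match hidden in clutter.

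We prove such a theorem for independent bounded clutter and $L$ identically configured layers of size $n$. The ordering property turns out to be needed only in a weak form. The circuit succeeds essentially when, in every layer, the correct transformation starts among the best $n(\log n)^{-1/(L-1)+o(1)}$ candidates. This gives a threshold with an iterated logarithm, which comes from the maximum in the circuit's competition function.

The polynomial scale $n^{(L-1)/2}$ is familiar from tensor power iteration [10, 13], and related scales occur for gradient dynamics [3]. Those algorithms do not eliminate coordinates, and their thresholds differ from ours. The idea that gradual elimination can improve on a single ranking appears in work of Feige and Ron on hidden cliques [4] and of Haupt, Castro and Nowak on adaptive sensing [9].

Our proof combines the leave-one-out method with Dudley's chaining [12]. Han [7] gives a general leave-one-out theory for iterations with coordinatewise nonlinearities and polylogarithmically many steps. It does not apply here, because the circuit may take polynomially many steps, and each step is controlled by a single extreme coordinate.

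## 2 Results

We recall the circuit as defined in [6]. Given an input $I$, a memory $M$ and linear maps $T^\ell_1,\dots,T^\ell_n$ in each layer $\ell=1,\dots,L$, the *correspondence array* is

$$c(\mathbf i)=\langle T^L_{i_L}\cdots T^1_{i_1}I,\,M\rangle,\qquad \mathbf i=(i_1,\dots,i_L).\tag{1}$$

The state consists of gains $x^\ell\in[0,1]^n$. The *match* of transformation $i$ in layer $\ell$ is

$$\mathcal L^\ell_i(x)=\sum_{\mathbf i:\,i_\ell=i}c(\mathbf i)\prod_{k\ne\ell}x^k_{i_k}.\tag{2}$$

All layers are updated together by

$$x^\ell_i(t+1)=\Big(x^\ell_i(t)-\kappa\Big(1-\frac{\mathcal L^\ell_i(x(t))}{\max_j\mathcal L^\ell_j(x(t))}\Big)\Big)_+ ,\tag{3}$$

where the maximum is over all $n$ indices. If this maximum is below a cutoff $\epsilon$, the whole layer is set to zero instead.

Put $d=L-1$. Let the variables $\xi(\mathbf i)$ be independent, with a common fixed law on $[0,1]$ of mean $\mu$ and variance $\sigma^2>0$. We plant a match at $(1,\dots,1)$ by setting

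$$c(\mathbf i)=\xi(\mathbf i)+\beta\sigma n^{d/2}\,1_{\{\mathbf i=(1,\dots,1)\}},\qquad\beta\ge0.\tag{4}$$

Such an array arises, for example, when $I$ is a noisy $L$-dimensional image with one bright pixel, $M$ is a single pixel, and layer $\ell$ consists of the cyclic shifts along axis $\ell$. We assume that the initial gains are chosen independently of the array, and that

$$1-\frac1{\log n}\le x^\ell_i(0)\le1,\qquad 0<\kappa,\ \epsilon\le\frac{n^{d/2}}{(\log n)^{2L}}.\tag{5}$$

For large $n$ this includes every step size $\kappa\le1$, and hence those allowed in [6].

The circuit *finds the match* if, after finitely many steps, it is at a fixed point $(a_1\mathbf e_1,\dots,a_L\mathbf e_1)$ with all $a_\ell>0$. It *loses the match* if some gain $x^\ell_1$ becomes zero. Set

$$b=\sqrt{2\log n},\qquad s_*=\sqrt{\frac{2\log\log n}{L-1}}.$$

**Theorem 2.1** *Fix $L\ge2$ and the law of $\xi$, and assume (4) and (5). As $n\to\infty$,*

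$$\mathbb P(\text{the circuit finds the match})=\Phi(\beta-s_*)^L+o(1),\tag{6}$$

*uniformly in $\beta$, $\kappa$, $\epsilon$ and the initial gains. With probability $1-o(1)$ the circuit either finds the match or loses it.*

To interpret the result, write the matches at the state with all gains equal to 1 as

$$\mathcal L^\ell_i(\mathbf 1)=\mu n^d+\sigma n^{d/2}\big(Z^\ell_i+\beta1_{\{i=1\}}\big).$$

The $Z^\ell_i$ are approximately standard normal, and the largest in each layer is $b+o(1)$ in probability. Choosing the best match in each layer at once therefore succeeds with probability $\Phi(\beta-b)^L+o(1)$. The iteration replaces $b$ by $s_*$.

In the other direction, the planted entry is the largest in the array as soon as its excess $\beta\sigma n^{d/2}$ is greater than 1. So there is a wide range in which the circuit loses the best match.

Theorem 3.1 below is more precise. It says which arrays lead to success, and near the threshold it identifies the numbers $a_\ell$, which are left unspecified in [6]. The proofs do not use the convergence theorem of [6].

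## 3 Proof of the main result

Section 3.1 rewrites the dynamics, and Section 3.2 outlines the argument. Sections 3.3 and 3.4 contain the probabilistic estimates. The remaining sections are deterministic, apart from a final use of the central limit theorem.

Put

$$g=\log b,\qquad\delta=g^{-1/4},\qquad\zeta^\ell=\beta+Z^\ell_1 .$$

**Theorem 3.1** *Under the assumptions of Theorem 2.1, the following statements hold on an event of probability $1-o(1)$.*

1. *If $\zeta^\ell\le s_*-2\delta$ for some $\ell$, the circuit loses the match.*
2. *If $\zeta^\ell\ge s_*+2\delta$ for all $\ell$, the circuit finds the match.*
3. *If, in case 2, also $\beta\le2s_*$, then $|ba_\ell-(\zeta^\ell-s_*)|\le2\delta$ for all $\ell$, and the fixed point is reached after $(1+o(1))\,\mu n^{d/2}/(\sigma\kappa b)$ iterations.*

### 3.1 Gains as thresholded scores

We condition on the initial gains and take $n$ large. Constants $C,c_0>0$ depend only on $L$ and the law of $\xi$, and $u\asymp v$ means equality up to such constants. The letter $\Lambda$ denotes a factor bounded by $g^C$, and $u\approx v$ means $v/\Lambda\le u\le\Lambda v$. We also use

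$$E=\exp(g^{1/8}),\qquad D=\exp(g^{1/2}),$$

so that $\Lambda=E^{o(1)}$, $E=D^{o(1)}$ and $D=b^{o(1)}$. All estimates are uniform in time and in the parameters.

For $v\in\mathbb R^n$ let $\langle v\rangle=n^{-1}\sum v_i$ and $\|v\|^2=n^{-1}\sum v_i^2$. For a tuple $X=(X^1,\dots,X^L)$ let $\|X\|=\max_k\|X^k\|$. With $W=(\xi-\mu)/\sigma$, define

$$G^\ell_i(X)=n^{-d/2}\sum_{\mathbf i:\,i_\ell=i}W(\mathbf i)\prod_{k\ne\ell}X^k_{i_k}.$$

Thus $Z^\ell_i=G^\ell_i(\mathbf 1)$. The entries of $W$ with $i_\ell=i$ form the *slice* $(\ell,i)$.

Rescale the gains by $X=bx$, and put

$$y^\ell=X^\ell_1,\qquad P^\ell=\beta\prod_{k\ne\ell}y^k,\qquad F^\ell_i=G^\ell_i+P^\ell1_{\{i=1\}},\qquad m^\ell=\max_iF^\ell_i .$$

A subscript $t$ denotes the value at $X(t)$. The update (3) becomes

$$X^\ell(t+1)=\big(X^\ell(t)-h^\ell_t\,[\,m^\ell_t\mathbf 1-F^\ell(X(t))\,]\big)_+,\tag{7}$$

$$h^\ell_t=\frac{b\kappa}{(\mu/\sigma)n^{d/2}\prod_{k\ne\ell}\langle X^k(t)\rangle+m^\ell_t}.\tag{8}$$

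If $m^\ell_t\ge1/b$, the largest match is at least $\sigma n^{d/2}b^{-d-1}>\epsilon$, so the cutoff is inactive. This will hold at every step of the circuit that we consider.

A *run* is a finite sequence that starts at $X(0)$ and satisfies (7) with arbitrary weights $h^\ell_t\ge0$. The decrements in (7) are nonnegative, so the positive part can be taken once, at the end:

$$\begin{gathered}X^\ell(t)=(w^\ell(t)-s^\ell_t\mathbf 1)_+,\\ s^\ell_t=-b+\sum_{r<t}h^\ell_rm^\ell_r,\qquad w^\ell(t)=X^\ell(0)-b\mathbf 1+\sum_{r<t}h^\ell_rF^\ell(X(r)).\end{gathered}\tag{9}$$

We call $w^\ell_i$ a *score* and $s^\ell$ the *level* of layer $\ell$. By (5), $|w^\ell_i(0)|\le2/b$. We write $S^\ell=\max(-s^\ell,0)$, and $\Delta$ for the increment in one step.

For a standard normal variable $\mathsf Z$ let

$$\tau(s)=\mathbb P(\mathsf Z>s),\qquad\pi(s)=\mathbb E(\mathsf Z-s)_+,\qquad\nu(s)^2=\mathbb E(\mathsf Z-s)_+^2 .$$

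These functions decrease. Their logarithmic derivatives are $O((1+s_+)/(1+s_-))$, and $s_-\le\pi(s)\le\nu(s)\le1+s_-$. For $s\le0$ we have $\pi\asymp\nu\asymp1+|s|$, while for $s\ge0$,

$$\tau(s)\asymp(1+s)\pi(s)\asymp(1+s)^2\nu(s)^2\asymp(1+s)^{-1}e^{-s^2/2}.\tag{10}$$

By the definition of $s_*$,

$$b\,\nu(s)^d\approx\exp\big(d(s_*^2-s^2)/4\big),\qquad0\le s\le s_*+2.\tag{11}$$

Note that $s_*\asymp g^{1/2}$, so that $\delta s_*$ is much larger than $\log E$. Finally, put

$$\nu^\ell=\nu(s^\ell),\qquad\bar\nu=\max_\ell\nu^\ell,\qquad N^\ell=b\prod_{k\ne\ell}\nu^k,\qquad\gamma=\frac{b^2\kappa\sigma}{\mu n^{d/2}}.$$

### 3.2 The outline of the argument

The levels rise from $-b$, nearly in step. By the time they approach zero, almost every clutter score is close to $Z^\ell_i$, and the planted score is close to $\zeta^\ell$. The level then sweeps through scores that have almost stopped moving.

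During the sweep the largest clutter term $G^\ell_i$ is of order $N^\ell$. Near the threshold, the planted term $P^\ell$ is of order 1 up to factors $\Lambda$, as long as the planted gains are not close to zero. By (11) the two become comparable at level $s_*$. If all the planted gains survive until then, the planted index takes the lead and its gains stop decreasing.

The main difficulty is to control $G^\ell_i(X(t))$, because $X(t)$ depends on the slice $(\ell,i)$. The dependence can be strong, since this slice may determine $m^\ell_t$. We show that $X(t)$ is approximately determined by the remaining entries together with a short code describing the weights and levels. Chaining then handles all codes at once.

### 3.3 Uniform estimates for the matches

We use four classical facts; see [5, 12]. The constants in them may depend on the law of $W$.

* **Hoeffding.** A linear form in the entries of $W$, with coefficient vector of Euclidean length 1, exceeds $u$ in modulus with probability at most $2e^{-c_0u^2}$.
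* **Berry–Esseen.** The distribution function of such a form differs from $\Phi$ by at most $C$ times its largest coefficient in modulus.
* **Cramér.** Both tails of $Z^\ell_i$ at $u$ are $(1+o(1))\tau(u)$, uniformly for $0\le u\le2b$.
* **Dvoretzky–Kiefer–Wolfowitz.** The empirical distribution function of $n$ independent samples deviates from the true one by more than $u$ with probability at most $Ce^{-2nu^2}$.

The *size* $R(X)$ of a tuple is the least number $R\ge b^{-2}$ of the form $2^j$, $j\in\mathbb Z$, such that $\|X\|\le R$ and each $X^k$ has at most $R^2n$ nonzero entries. Along a run, $R_t$ is nonincreasing and at most $2b$. Put $\Gamma(R)=R^{d-1}\min(1,R)$.

**Lemma 3.2** *There is an event $\mathcal E$ of probability $1-o(1)$ on which*

$$\|1_J\,(G^\ell(X)-G^\ell(Y))\|\le g\,\Gamma(R)\,\|X-Y\|\tag{12}$$

*whenever $X,Y$ have size at most $R$ and $J\subset\{1,\dots,n\}$ has at most $2R^2n$ elements.*

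**Proof.** Let $\mathcal E$ be the event that, for every $q\le n$ and all Euclidean unit vectors $v^1,\dots,v^L$ with at most $q$ nonzero entries each,

$$\Big|\sum_{\mathbf i}W(\mathbf i)\prod_kv^k_{i_k}\Big|\le C\sqrt{q\log(en/q)}.$$

There are at most $(en/q)^{Lq}$ choices of supports. For each choice it suffices, up to a factor 2, to test $C^q$ tuples from $1/(2L)$-nets of the spheres. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le\sum_q(q/en)^q=o(1)$ when $C$ is large.

Now change $X$ into $Y$ one layer at a time, and test each of the $d$ differences against a vector supported on $J$. Taking $q=\min(n,\lceil2R^2n\rceil)$ gives (12) with $C\sqrt g$ in place of $g$. $\square$

For $Q\in[g,b]$, a run ending at time $t$ is *$Q$-tame* if $m^\ell_r\ge0$ for all $r<t$ and all $\ell$, if $s^\ell_t\le6b$ for all $\ell$, and if

$$g\sum_{r<t}\sum_\ell h^\ell_r\,\Gamma(R_r)\le Q/b.\tag{13}$$

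**Lemma 3.3** *Fix a slice $(\ell,i)$, a number $Q\in[g,b]$ and $\eta\ge Q/\sqrt n$. There is a set $\mathcal N_\eta$ of tuples, determined by the entries of $W$ outside the slice, with*

$$\log|\mathcal N_\eta|\le C(g+Q/\eta)\log(b+1/\eta)$$

*and with the following property on $\mathcal E$. For the end point $X$ of any $Q$-tame run, some $Y\in\mathcal N_\eta$ satisfies $R(Y)\le2R(X)$ and $\|Y^k-X^k\|\le C\eta$ for all $k\ne\ell$.*

**Proof.** Let $\Pi$ set to zero coordinate 1 of every layer and coordinate $i$ of layer $\ell$. Then $\Pi G(\Pi Y)$ does not involve the slice. Put $\omega=\min(1,\eta)^2b^{-d-2}$.

*Codes and sketches.* A *code* consists of an integer $q\le C(g+Q/\eta)$ and the following data:

* sizes $2b\ge\rho_0\ge\dots\ge\rho_q$;
* levels $\hat s^k_j\in\omega\mathbb Z\cap[-2b,6b]$ for $j\le q$;
* nonnegative weights $H^k_j\in\omega\mathbb Z$ for $j<q$, with $g\sum_{j,k}H^k_j\Gamma(\rho_j)\le1$.

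The weights are at most $b^{2d}$, so the number of codes obeys the bound claimed for $|\mathcal N_\eta|$.

A *sketch* with this code is a sequence of tuples $Y_0,\dots,Y_q$ with entries in $n^{-1}\mathbb Z\cap[0,b]$, such that $\Pi Y_j=Y_j$, $R(Y_j)\le\rho_j$, and

$$\Big\|1_J\,\Pi\Big[Y^k_j-\Big(w^k(0)-\hat s^k_j\mathbf 1+\sum_{p<j}H^k_p\,G^k(Y_p)\Big)_+\Big]\Big\|\le7\eta\tag{14}$$

for all $j,k$ and all $J$ with $|J|\le2\rho_j^2n$. This definition does not involve the slice.

Suppose that two sketches have the same code, and let $e_j=\|Y_j-Y'_j\|$. Take for $J$ the union of the supports of $Y_j^k$ and $Y_j'^k$. On $\mathcal E$, (12) and (14) give

$$e_j\le14\eta+\sum_{p<j}g\,\Gamma(\rho_p)\Big(\sum_kH^k_p\Big)e_p .$$

The coefficients sum to at most 1. Hence $e_q\le40\eta$ by the discrete Gronwall inequality.

*Every tame run has a sketch.* Apply (12) with $Y=0$ and $J$ the support of $X^k(r)$. This gives

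$$\|\Delta X^k(r)\|\le h^k_rm^k_r+h^k_r\,g\,\Gamma(R_r)\,b+|\Delta y^k_r|/\sqrt n .$$

By tameness and the monotonicity of $y^k$, the run has total length at most $Cb$.

Choose times $0=r_0<\dots<r_q=t$ greedily. Start a new block as soon as the size drops, or the state is farther than $\eta b/Q$ from the first state of the current block. Then $q\le C(g+Q/\eta)$.

Let $\rho_j=R_{r_j}$. Obtain $Y_j$, $\hat s^k_j$ and $H^k_j$ by rounding down $\Pi X(r_j)$, $s^k_{r_j}$ and $\sum_{r_j\le r<r_{j+1}}h^k_r$ to their grids. Since $\eta\ge Q/\sqrt n$, we have $\|X(r)-Y_j\|\le4\eta b/Q$ for $r_j\le r<r_{j+1}$.

Compare (14) with (9), recalling that $\Pi F=\Pi G$. By (12) and (13), replacing each $X(r)$ by its $Y_j$ costs at most $4\eta$. Rounding the weights costs at most $q\omega g(2b)^d\le\eta$, and the other two roundings cost at most $\eta$ each. Thus (14) holds.

*The net.* For each code that has a sketch, take the first sketch in a fixed ordering. Keep its last tuple, with coordinate 1 of each layer replaced in all possible ways by an integer in $[0,b]$. These tuples form $\mathcal N_\eta$. For a given run, use its code and the integers $\lfloor y^k\rfloor$. $\square$

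**Lemma 3.4** *Fix a slice $(\ell,i)$, numbers $Q\in[g,b]$ and $u\ge g$, and a set $\mathcal V$ of at most $e^{g^2}$ tuples determined by the entries outside the slice. There is an event of probability at least $1-e^{-u^2}$ on whose intersection with $\mathcal E$ the following holds.*

*Let $X$ be the end point of a $Q$-tame run, and $R=R(X)$. If $V\in\mathcal V$, $b^{-3}\le\eta\le8R$, and $\|X^k-V^k\|\le\eta$ for $k\ne\ell$, then*

$$|G^\ell_i(X)-G^\ell_i(V)|\le CR^{d-1}\big(u\eta+g\sqrt{Q\eta}+gQ\min(1,R)\big).\tag{15}$$

**Proof.** Condition on the entries outside the slice, and ignore layer $\ell$ of all tuples. If $\|Y\|,\|Y'\|\le\rho$, then $G^\ell_i(Y)-G^\ell_i(Y')$ is a linear form in the slice. Its coefficient vector has length at most $d\rho^{d-1}\|Y-Y'\|$.

Let $\theta$ range over the $O(b^2)$ powers of two in $[Q/\sqrt n,16b]$. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-e^{-u^2}$. For all $\theta$, all $Y\in\mathcal N_\theta$ and all $Y'\in\mathcal N_{2\theta}\cup\mathcal V$, the form is bounded by its coefficient length times

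$$C\Big(u+\sqrt{(g+Q/\theta)\log(b+1/\theta)}\Big).$$

Join $V$ to $X$ through the approximations $Y_\theta\in\mathcal N_\theta$ of $X$, for decreasing $\theta\le\eta$. The link ending at $Y_\theta$ has length $O(\theta)$, and all norms are $O(R)$. Summing over $\theta$ gives the first two terms of (15).

The last link, from the finest approximation to $X$, has length $O(Q/\sqrt n)$. By (12) with $J=\{i\}$, it contributes at most $CgQ\,\Gamma(R)$. $\square$

We now fix the event on which the rest of the proof takes place. Partition $\{1,\dots,n\}$ into blocks with between $\sqrt n$ and $2\sqrt n$ elements. Given $\ell$ and a block $B$, let $\tilde Z^k$, for $k\ne\ell$, be $Z^k$ with the terms having $i_\ell\in B$ omitted. For the slices $(\ell,i)$ with $i\in B$, let $\mathcal V$ consist of the tuples

$$(a^k\mathbf 1)_{k\ne\ell}\quad\text{and}\quad\big((\tilde Z^k-a^k\mathbf 1)_+\big)_{k\ne\ell},\qquad a^k\in b^{-5}\mathbb Z\cap[-2b,2b].$$

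**Lemma 3.5** *With probability $1-o(1)$, the event $\mathcal E$ occurs and the following hold for every $\ell$.*

1. *We have $\max_i|Z^\ell_i|\le b+1$, $\max_{i\ge2}Z^\ell_i\ge b-1$ and $|Z^\ell_1|\le s_*/2$. The empirical distribution function of $Z^\ell$ is within $n^{-1/3}$ of $\Phi$.*
2. *For every block $B$, the entries of $\tilde Z^k-Z^k$ have modulus at most $n^{-1/5}$. Each $V\in\mathcal V$ of the second kind with all $\|V^k\|\ge b^{-2}$ satisfies*
$$b/4\le\max_{i\in B\setminus\{1\}}\frac{G^\ell_i(V)}{\prod_{k\ne\ell}\|V^k\|}\le Cb.\tag{16}$$
3. *For every $i$, the conclusion of Lemma 3.4 holds with $u=b$, both for $Q=b^{0.01}$ and for $Q=b$.*
4. *Call $i$ typical if $|Z^\ell_i|\le g$ and the conclusion of Lemma 3.4 holds with $u=g$ and $Q=b^{0.01}$. Then the index 1 is typical, and at most $b^{-20}n$ indices are not.*

**Proof.** For fixed $\ell$ the $Z^\ell_i$ are independent and identically distributed. Part 1 and the first claim of part 2 follow from the four classical facts.

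For (16), condition on the entries with $i_\ell\notin B$. On the event already obtained, the entries of $V$ are at most $4b$. The ratios in (16) are independent linear forms of variance 1, with coefficients at most $n^{-1/2+o(1)}$. Hoeffding's inequality gives the upper bound. By Berry–Esseen, each ratio exceeds $b/4$ with probability at least $n^{-1/16-o(1)}$. So the lower bound fails with probability at most $\exp(-n^{0.4})$. Take a union bound over $B$ and $V$.

Part 3 follows from $e^{-b^2}=n^{-2}$. For part 4, an index is atypical with probability $O(e^{-c_0g^2})$, and Markov's inequality applies. $\square$

From now on we work on this event. It does not depend on $\beta$, $\kappa$ or $\epsilon$.

### 3.4 Reduction to the levels

Until Lemma 3.10 we assume $\beta\le Eb$. Define

$$A^\ell_t=1_{\{R_t\ge1\}}\prod_{k\ne\ell}S^k_t,\qquad\alpha^\ell_t=\sum_{r<t}h^\ell_rA^\ell_r .$$

The number $\alpha^\ell_t$ will be the coefficient of $Z^\ell$ in the scores. Call a time $t$ *regular* if, for all $r\le t$ and all $k,\ell$,

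$$s^\ell_r\le s_*+1,\qquad\nu^k_r\le D^2\nu^\ell_r,\qquad|1-\alpha^\ell_r|\le b^{-1/2}(1+S^\ell_r).\tag{17}$$

Time 0 is regular. We omit $t$ and $\ell$ when they are clear.

**Lemma 3.6** *At every regular time $t$, the following hold in every layer.*

1. *$\langle X^\ell\rangle=(1+o(1))\pi(s^\ell)$ and $\|X^\ell-S^\ell\mathbf 1\|\le7$. Also $\bar\nu/2\le R\le g\bar\nu$, and $R\le4\bar\nu$ if $\bar\nu\ge1$.*
2. *$N/5\le\max_{i\ge2}G_i\le CN$ and $|G_1|\le b^{-0.4}N$.*
3. *If $R\ge1$, then $|G_i-Z_iA|\le CbR^{d-1}$ for all $i$, and $|G_1-Z_1A|\le b^{0.02}R^{d-1}$.*
4. *$\sum_{r<t}h_r\Gamma(R_r)\le b^{-1+o(1)}$, and $w_1(t)=\alpha_tZ_1+\sum_{r<t}h_rP_r+O(b^{-0.47})$.*
5. *$m\ge1/b$, and*
$$h^\ell=\frac{(1+O(1/b))\,\gamma}{b\prod_{k\ne\ell}\langle X^k\rangle},\qquad\frac\gamma6\le\Delta s\le\frac1b,\qquad0\le\Delta\alpha\le\frac{5\,\Delta s}b .$$

**Proof.** We use induction on $t$, and add to the list the estimate

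$$|G_i-Z_iA|\le b^{0.52}\,\Gamma(R)\qquad\text{for typical }i.\tag{18}$$

*Tameness and scores.* At a time $r<t$, parts 1 and 2 and (17) give $h\le5\Delta s/N$ and

$$\Gamma(R)\le b^{-1+o(1)}\,N/(1+S).$$

Since $\sum_r\Delta s/(1+S)\le Cg$, the first claim of part 4 follows. The run up to $t$ is therefore $b^{0.01}$-tame. Summing (18) gives the second claim of part 4, and also

$$|w_i(t)-\alpha_tZ_i|\le b^{-0.47}\qquad\text{for typical }i\ne1.\tag{19}$$

*The gains.* Summing part 5 gives $\alpha_t\le6$. We have $|X_i-S|\le|w_i|$ and $\|Z\|=1+o(1)$, and the exceptional coordinates contribute at most $b^{-8}$ to the norm. Hence $\|X^\ell-S^\ell\mathbf 1\|\le7$.

Put $\varepsilon=b^{-0.45}(1+S)$. By (17) and (19), every typical $i\neq1$ satisfies

$$(Z_i-s-\varepsilon)_+\le X_i\le(Z_i-s+\varepsilon)_+ .$$

For $v\in[-2b,s_*+2]$, Lemma 3.5.1 shows that the mean, the norm and the fraction of nonzero entries of $(Z-v\mathbf 1)_+$ are $\pi(v)$, $\nu(v)$ and $\tau(v)$, up to factors $1+o(1)$. In this range $\nu(v)\ge b^{-1/d-o(1)}$ and $\pi(v),\tau(v)\ge b^{-2/d-o(1)}$, so the exceptional coordinates are negligible. A shift of $s$ by $\varepsilon$ also changes these functions only by factors $1+o(1)$.

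Together with (10), this proves part 1. It also gives $R\ge b^{-1.01}$ and

$$\|X^\ell-(Z^\ell-s^\ell\mathbf 1)_+\|\le\varepsilon\sqrt{2\tau(s^\ell)}+b^{-8}\le b^{-0.44}\nu^\ell.\tag{20}$$

*The matches.* We apply (15) with $Q=b^{0.01}$.

If $R\ge1$, take $V^k=a^k\mathbf 1$ with $a^k$ the nearest grid point to $S^k$, and take $\eta=8$. Then $G_i(V)=Z_iA+O(R^{d-1})$. The choices $u=b$ and $u=g$ give part 3 and (18).

If $R<1$, take $V=0$, $\eta=R$ and $u=g$. The resulting bound is $CgQR^{d-1/2}\le b^{0.52}R^d$, which is (18) again.

Since $A\le N/b$ and $R^d\le b^{-1+o(1)}N$, (18) gives the bound on $G_1$ in part 2.

Next take $V^k=(\tilde Z^k-a^k\mathbf 1)_+$, with $a^k$ the nearest grid point to $s^k$. By (20) we may use $\eta=b^{-0.43}R$, and $\|V^k\|=(1+o(1))\nu^k$. With $u=b$ we obtain, for every $i$,

$$|G_i(X)-G_i(V)|\le Cb^{0.57}R^d=o(N).$$

Now (16) completes part 2. The constants obtained do not depend on those in the induction hypothesis.

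*The step.* We have $b^{-o(1)}\le N/5\le m\le b^{d+1+o(1)}$ and $\prod_{k\ne\ell}\langle X^k\rangle\ge b^{-2-o(1)}$. The formula for $h$ follows from (8). The lower bound on $\Delta s=hm$ follows from $\nu\ge\pi$. The upper bound follows from $\gamma\le Cb^{-4d-2}$, which is (5). Finally, $\Delta\alpha=hA\le5\Delta s\,A/N\le5\Delta s/b$. $\square$

### 3.5 The stage led by the clutter

Let $t_0$ be the first time at which some level is at least $-g^2$. Let $t_1$ be the first time at which, for some $\ell$,

$$P^\ell\ge N^\ell/10\qquad\text{or}\qquad s^\ell\ge s_*+\delta.\tag{21}$$

**Lemma 3.7** *The time $t_1$ is finite and regular. For $t\le t_1$ and all $k,\ell$,*

$$\nu^k\approx\nu^\ell,\qquad\alpha^\ell=1-S^\ell/b+O(g^2/b).$$

*For $t\le\min(t_0,t_1)$ we have $s^\ell_t=-b+\gamma t+O(g)$.*

**Proof.** These estimates imply (17), since levels move by at most $1/b$ per step. We prove them by induction. Before $t_1$, Lemma 3.6.2 shows that $m=\max_{i\ge2}G_i\asymp N$.

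Suppose $t<t_0$, and put $\bar S=b-\gamma t$. Then $\bar S\ge g^2/2$ and $R\asymp S^k\asymp\bar S$ for all $k$. Parts 1 and 3 of Lemma 3.6, with Lemma 3.5.1, give

$$m=bA\,(1+O(1/\bar S)),\qquad\langle X^k\rangle=S^k+O(1).$$

Consequently $\Delta s$ and $b\,\Delta\alpha$ both equal $\gamma(1+O(1/\bar S))$. The errors sum to $O(\log b)=O(g)$, which proves the estimates up to $t_0$.

For $t\ge t_0$, the estimate for $\alpha$ follows from $\Delta\alpha\le5\Delta s/b$. To compare the layers, put $\psi=\nu/\pi$ and $\Psi(s)=\int_{-2g^2}^s\psi$. By Lemma 3.6,

$$\Delta s^\ell\asymp\gamma\prod_{k\ne\ell}\psi(s^k),\qquad\text{so}\qquad\Delta\Psi(s^\ell)\asymp\gamma\prod_{k=1}^L\psi(s^k).$$

The last expression does not depend on $\ell$. At time $t_0$ every $\Psi(s^\ell)$ is $(1+o(1))g^2$. Hence $\Psi(s^k)\asymp\Psi(s^\ell)$ at later times. By (10), $\Psi(s)\approx1/\nu(s)$ for $-3g^2/2\le s\le s_*+1$, and so $\nu^k\approx\nu^\ell$.

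Finally, $t_1$ is finite because $\Delta s\ge\gamma/6$. $\square$

**Lemma 3.8** *The planted coordinates satisfy the following.*

1. *For $t\le t_1$ we have $y^\ell\le S^\ell+C(\beta+g^2)$.*
2. *If all $\zeta^k\ge s_*$, then $w^\ell_1\ge(1-b^{-0.4})\,\alpha^\ell\zeta^\ell-2/b$ for $t\le t_1$.*
3. *Suppose $\beta\le2s_*$, and let $t'$ be the first time at which some level is at least $s_*-\delta$. Then $t'<t_1$, and $y^\ell_{t'}\le(\zeta^\ell-s_*+\delta+o(\delta))_+$ for every $\ell$.*

**Proof.** (1) Put $K=2^{d+1}\beta+g^2$. We claim that $w_1\le K$ in every layer, up to and including the first time that some $S^k\le K$. Indeed, at earlier times the claim gives $y^k\le2S^k$, and so $P\le2^d\beta A$. Lemma 3.6.4 then gives

$$w_1\le\alpha(2^d\beta+s_*)+1\le K.$$

At that first time all $S^k\le2K$, by Lemma 3.7, so $y^k\le3K$. Afterwards $y^k$ cannot increase.

(2) We may assume $t_1>0$, which forces $\beta\le b$. Let $t''$ be the first time that some $S^k<\sqrt b$. Consider a time before $t''$ and $t_1$ at which all $w^k_1\ge-2/b$. Then $y^k\ge S^k(1-2b^{-3/2})$, and Lemma 3.6.3 gives

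$$F_1\ge A\,(\zeta-Cb^{-0.48})>0 .$$

By induction, $w_1\ge\alpha(\zeta-Cb^{-0.48})-2/b$ up to time $\min(t'',t_1)$.

From $t''$ on, $\alpha=1+O(b^{-1/2})$. Since $P\ge0$, Lemma 3.6.4 shows that $w_1$ can fall below $w_1(t'')$ by at most $O(b^{-0.47})$. This proves the claim.

(3) By part 1, $y^k\le\Lambda\max(1,\nu^k)$. For $t\le\min(t',t_1)$, (11) therefore gives

$$\frac{P^\ell}{N^\ell}\le\frac{\Lambda}{b\,\nu(s_*-\delta)^d}\le\exp(-c_0g^{1/4}).$$

Neither alternative in (21) can hold at such a time, so $t'<t_1$.

Before $t_0$, part 1 gives $P\le\beta A+\Lambda\Gamma(R)$. From $t_0$ on we use $hP\le5\Delta s\,P/N$. Thus

$$\sum_{r<t'}h_rP_r\le\beta\alpha_{t'}+b^{-1+o(1)}+Cg^2\exp(-c_0g^{1/4}),$$

and $w_1(t')\le\zeta+o(\delta)$ by Lemmas 3.6.4 and 3.7. Since $\nu^k\approx\nu^\ell$, (11) shows that every level at time $t'$ equals $s_*-\delta+o(\delta)$. Now use (9). $\square$

### 3.6 The takeover by the planted match

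At time $t_1$ the planted term is only comparable to the clutter. We show next that it goes on to dominate in every layer.

**Lemma 3.9** *Suppose $\zeta^\ell\ge s_*+2\delta$ for all $\ell$. There is a regular time $t_2\ge t_1$ at which*

$$P^\ell\ge\max\big(\sqrt E\,bR^d,\ E^{-1/4}\big)\qquad\text{for all }\ell.\tag{22}$$

*If $\beta\le2s_*$, then also $y^\ell_{t_2}\ge\zeta^\ell-s_*-2\delta$.*

**Proof.** By Lemma 3.5.1 we have $\zeta^\ell/2\le\beta\le3\zeta^\ell/2$. Let $\nu_1$ be the value of $\bar\nu$ at time $t_1$, and let $t_2$ be the first time at which $\bar\nu\le\nu_1/E$. We shall show that all times up to $t_2$ are regular, so that $t_2$ is finite, and that

$$P^\ell_{t_2}\ge\max(1,b\nu_1^d)/\Lambda.\tag{23}$$

Since $R_{t_2}\le g\nu_1/E$, this gives (22).

In the inductions below it suffices to check the first two conditions in (17). Indeed, Lemmas 3.6.5 and 3.7 give $|1-\alpha^\ell|\le C(\nu_1+g^2)/b$. The second condition gives $1+S^\ell\ge\nu_1/(2ED^2)$, and the third follows.

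*Case A: $\nu_1\ge D$.* Then $t_1<t_0$, and all $S^k=(1+o(1))\nu_1$ at time $t_1$. At that time, parts 1 and 2 of Lemma 3.8 give

$$y^k\asymp\min(b,\nu_1+\beta).$$

For the lower bound, note that either $S^k\ge b/2$ or $\alpha^k\ge1/3$. So the $P^\ell$ are comparable to one another, and (21) gives $P^\ell\ge c_0N^\ell$ for every $\ell$.

We show by induction that, for $t_1\le t\le t_2$ and all $k$,

$$S^k_t\ge\nu_1/\sqrt D,\qquad w^k_1(t)\ge w^k_1(t_1).$$

These bounds imply regularity. Since $w_1^k(t_1)\ge-2/b$, they also imply that $y^k/S^k=1+w^k_1/S^k$ is at least half its value at $t_1$. Hence $P^\ell\ge c_0N^\ell$ persists, with a smaller fixed constant. By Lemma 3.6.2, $F_1\asymp m\asymp P$, and therefore $\Delta w_1\ge c_0\Delta s$.

Summing this inequality shows that $y^k=w_1^k+S^k$ stays above a fixed fraction of $y^k_{t_1}$. Thus the $m^\ell$ remain comparable to one another. By Lemma 3.6.5, so do the ratios $\Delta s^\ell/S^\ell$, and hence so do the numbers $\log(S^\ell_{t_1}/S^\ell_{t+1})$.

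For $t<t_2$, the smallest of these numbers is at most $1+\log E$. All of them are therefore $O(\log E)=o(\log D)$, which closes the induction. Finally $P^\ell_{t_2}\ge c_0P^\ell_{t_1}$, which gives (23). This case does not occur when $\beta\le2s_*$, by Lemma 3.8.3.

*Case B: $\nu_1<D$.* Then $t_1\ge1$. At times $t_1-1$ and $t_1$ we have $\alpha=1+O(D/b)$, so Lemma 3.8.2 gives

$$w^\ell_1\ge(1-2b^{-0.4})\,\zeta^\ell.\tag{24}$$

Whenever (24) holds and $s^\ell\le s_*+3\delta/2$, we have $y^\ell\ge c_0\zeta^\ell\delta/s_*\ge\beta/\Lambda$.

In particular, at time $t_1-1$ we have $N^\ell>P^\ell\ge1/\Lambda$. Hence

$$b\nu_1^d\ge1/\Lambda.\tag{25}$$

By Lemma 3.7 and (11), all levels at time $t_1$ are at most $s_*+o(\delta)$. So it is the first alternative in (21) that holds at $t_1$.

If $\nu_1\ge\beta+g^2$, Lemma 3.8.1 would give $P/N\le\Lambda\beta/b\le\Lambda D/b$ in every layer, a contradiction. Thus $\nu_1<\beta+g^2$. It follows that $y^\ell\approx\beta$ at time $t_1$, and that $b\nu_1^d\le\Lambda\beta^L$.

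We show by induction that (24), the bound $s^\ell\le s_*+\delta$ and the bound $\nu^k\le D^2\nu^\ell$ hold for $t_1\le t\le t_2$. When they hold,

$$y^\ell\approx\beta,\qquad P^\ell\approx\beta^L,\qquad N^\ell\le b\nu_1^d\le\Lambda\beta^L .$$

By Lemma 3.6.2, $F_1>0$, so (24) persists. Also $m^\ell\approx\beta^L$ in every layer.

Put $\Theta(s)=1+\int_{-b}^sdv/\pi(v)$. By (10), $\Theta(s)\approx\min(1,\nu(s))^{-2}$ on $[-b,s_*+1]$. Lemma 3.6 gives

$$\Delta\Theta(s^\ell)\approx\frac{\gamma\beta^L}{b\prod_{k=1}^L\pi(s^k)},$$

which does not depend on $\ell$. Since $\Theta(s^k)\approx\Theta(s^\ell)$ at time $t_1$, the same holds at time $t+1$. Therefore

$$\nu^\ell\ge\min(1,\bar\nu)/\Lambda$$

at that time. As $\bar\nu<D$, this gives $\nu^k\le D^2\nu^\ell$. As $\bar\nu\ge\nu_1/(2E)$, (25) gives $b(\nu^\ell)^d\ge1/(\Lambda E^d)$, and so $s^\ell\le s_*+o(\delta)$ by (11). This closes the induction.

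Now (23) follows from $P^\ell\approx\beta^L$. The last claim of the lemma follows from (24) and $s^\ell\le s_*+\delta$. $\square$

**Lemma 3.10** *Suppose (22) holds at a time $t_2$. Assume either that $\beta\le Eb$ and $t_2$ is regular, or that $t_2=0$. Then the circuit finds the match within $1+4b/(\gamma\sqrt E)$ further steps, and $ba_\ell=y^\ell_{t_2}$.*

**Proof.** Write $P^\ell$ for $P^\ell_{t_2}$. We show by induction that, for $t\ge t_2$,

$$y^\ell_t=y^\ell_{t_2},\qquad|G^\ell_i(X(t))|\le P^\ell/4\quad\text{for all }\ell,i.\tag{26}$$

At a time when (26) holds, index 1 has the largest match in every layer, and $3P/4\le m\le5P/4$. The cutoff is inactive and the planted gains do not change. Every other positive gain either drops by at least $hP/2$ or becomes zero.

Such a step is unaffected if we replace $h$ by $\min(h,2b/P)$, or by zero when the layer has no positive gain other than $y$. Since gains are at most $b$, the modified weights satisfy $\sum_{r\ge t_2}h_rP\le4b$. Hence the levels stay below $6b$, and by (22),

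$$\sum_{r\ge t_2}h_r\Gamma(R_r)\le4bR_{t_2}^d/P\le4/\sqrt E .$$

Together with Lemma 3.6.4 for the steps before $t_2$, this shows that the run up to time $t+1$ is $b$-tame. So is the run up to $t_2$, which starts the induction.

At the end point of a $b$-tame run, apply (15) with $V=0$, $\eta=R$ and $u=Q=b$. This gives

$$|G_i|\le Cg\,\big(bR^d+\sqrt b\,R^{d-1/2}\big).$$

The last term in the bracket is at most $bR^d$ if $bR\ge1$, and at most $\sqrt{bR^d}$ otherwise. By (22) and $R\le R_{t_2}$, we get $|G_i|\le CgE^{-1/8}P\le P/4$. This proves (26).

Finally, (8) and (22) show that the unmodified weights satisfy $hP\ge\gamma\sqrt E/2$. All the other gains therefore vanish within the stated number of steps. $\square$

### 3.7 Proof of Theorems 3.1 and 2.1

Suppose $\zeta^\ell\le s_*-2\delta$ for some $\ell$. Then $\beta\le2s_*$ by Lemma 3.5.1. Lemma 3.8.3 gives $y^\ell_{t'}=0$, so the match is lost.

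Suppose all $\zeta^\ell\ge s_*+2\delta$. If $\beta>Eb$, then (22) holds at time 0. Otherwise Lemma 3.9 supplies a regular time at which it holds. In both cases Lemma 3.10 shows that the circuit finds the match.

If in addition $\beta\le2s_*$, then Lemmas 3.8.3 and 3.9 give the upper and lower bounds on $ba_\ell$. Lemma 3.7 gives $t_0=(1+o(1))b/\gamma$. We have $t_2-t_0=O(g^2/\gamma)$ because $\Delta s\ge\gamma/6$, and Lemma 3.10 adds $o(b/\gamma)$ steps. Since $b/\gamma=\mu n^{d/2}/(\sigma\kappa b)$, Theorem 3.1 follows.

Each slice $(\ell,1)$ shares at most a fraction $L/n$ of its entries with the other such slices. Deleting the shared entries makes $Z^1_1,\dots,Z^L_1$ independent and changes them by $o(1)$ in probability. They therefore converge jointly to independent standard normal variables. As $\Phi$ is uniformly continuous and $\delta\to0$, cases 1 and 2 of Theorem 3.1 have probabilities

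$$1-\Phi(\beta-s_*)^L+o(1)\qquad\text{and}\qquad\Phi(\beta-s_*)^L+o(1),$$

uniformly in $\beta$. This proves Theorem 2.1. $\square$

## 4 Discussion

In the model (4)–(5), the outcome of the circuit is decided, with high probability, by the $L$ initial matches of the correct transformations. Near the threshold, the surviving gains record the margin by which these matches exceeded $s_*$. The step size has no effect on the limiting success probability. At the upper end of the range (5), the circuit attains the same threshold in a polylogarithmic number of iterations.

The theorem does not describe the trajectory after the match is lost. If $\epsilon>1$, the circuit cannot converge to a wrong composition, because near such a state all matches in some layer fall below the cutoff. We have not proved that it then converges to zero.

The symmetry between layers is used in an essential way in Lemma 3.7, and the threshold for layers of different sizes or step sizes remains open. The bound on the initial perturbation also matters. By (9), a perturbation of the gains enters the scores multiplied by $\sqrt{2\log n}$, so a perturbation of fixed size is not covered.

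Finally, the result is asymptotic, and $\log\log n$ grows slowly. We make no claim about the accuracy of (6) at practical sizes, or for the correlated clutter of natural images.
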